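# When Mean Field Models of Randomized Work Stealing and Sharing Are Exact for General Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized work stealing and work sharing are usually compared through the fixed point of a mean field model. Outside a narrow class of job size distributions, it has only been assumed that this fixed point is the limit of the stationary finite systems. We study this assumption for FCFS servers with infinite buffers, Poisson arrivals, load $\lambda<1$ and job sizes with a finite mean.

For strategies that probe at a fixed rate $r$, we prove it for every job size distribution provided that $r\pi_{2+}(r)<1/2$, where $\pi_{2+}(r)$ is the fraction of servers with pending jobs at the fixed point. This covers every probe rate when $\lambda\le 1/2$, and every load for sharing with an overall probe rate below $1/2$. The condition is not needed if the hazard rate is decreasing. For phase-type job sizes we show that the fixed point is always locally exponentially stable, and that the model ranks stealing and sharing correctly at every load if the overall probe rate is at most $1/10$. The remaining cases of the assumption are left open.

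For the traditional sharing strategy, which probes when a job arrives, we prove the assumption for every job size distribution, load and probe limit.

## I. Introduction

Under work stealing idle servers look for jobs, and under work sharing servers with pending jobs look for idle servers. In the randomized versions the search consists of probing servers at random. A fair comparison gives both paradigms the same overall probe rate $r_{overall}$, the mean number of probes per server per time unit. Such a comparison was made in [1] for exponential job sizes and in [2] for phase-type job sizes. In the mean field model of [2], sharing wins if and only if
$$1-\lambda>\pi_{2+}\big(r_{overall}/(1-\lambda)\big).$$

This says something about actual systems only if their stationary distributions converge to the fixed point as the number of servers grows. In [2] this is assumed and supported by simulation. It was proven for exponential job sizes in [1]. With finite buffers, it was proven in [3] for a class of Coxian distributions with decreasing hazard rate that includes the hyperexponential ones. The analysis of the traditional strategies in [4] rests on a similar independence assumption, as does that of related dispatching policies with general job sizes in [5].

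Such assumptions are hard to remove for FCFS servers. For the shortest of $d$ queues, [6] requires a decreasing hazard rate or a sufficiently small load. For Join-the-Idle-Queue, [7] treats general job sizes with $\lambda<1/2$. All loads can be handled for policies that observe the workloads and are monotone in them [6], [8]. The strategies considered here do not have this monotonicity.

Our contributions are as follows. Throughout, $\lambda<1$ and buffers are infinite.

1. For rate-based stealing and sharing, the mean field model is exact for any job size distribution with a finite mean if $r\pi_{2+}(r)<1/2$. It is exact for all $\lambda$ and $r$ if the hazard rate is decreasing (Theorem 1).
2. The fixed point of the ODEs in [2] is locally exponentially stable for every phase-type distribution, load and probe rate (Theorem 2).
3. For sharing on arrival, the mean field model is exact for every job size distribution with a finite mean, every load and every probe limit (Theorem 3).
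4. For phase-type job sizes and $r_{overall}\le1/10$, any strict ranking predicted in [2] holds in all sufficiently large systems, at every load at which sharing can use this probe rate (Theorem 4).

We do not prove exactness of the rate-based model when $r\pi_{2+}(r)\ge1/2$ and the hazard rate is not decreasing.

The main insight is that the effect of one additional job on the number of busy servers is described by a probability density. This remains true however the steal rate varies over time, and it replaces monotonicity in the proofs. We derive it by a time reversal of the classical ballot type [9]. The proof of Theorem 3 averages over the past of a time-varying queue, in the spirit of [10], and uses an entropy inequality, in the spirit of [11].

Section II describes the system and Section III the limits of its stationary regime. Section IV studies busy periods under time-varying rates. Theorems 1 to 4 are proven in Sections V to VIII, and Section IX concludes.

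## II. System description and strategies

There are $N\geq 2$ FCFS servers with infinite buffers. Each has its own Poisson arrivals with rate $\lambda\in(0,1)$. Job sizes are i.i.d. copies of a variable $S>0$ with mean $1$ and cdf $G$, which may have atoms. A job is *pending* while it waits for service.

Each probe goes to one of the other servers, chosen uniformly and independently. Probes and transfers take no time, and job sizes are not observed. We consider three strategies.

1. *Rate-based stealing:* an idle server probes at rate $r>0$ and takes the last pending job of the probed server, if there is one.
2. *Rate-based sharing:* a server with pending jobs probes at rate $r$ and hands over the last of them if the probed server is idle.
3. *Sharing on arrival* [4]: a job that arrives at a busy server probes up to $L_p$ servers and moves to the first idle one. If it finds none, it stays.

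For a given $r$, the first two strategies define the same process. Their fixed point [2] is an M/G/1 queue in which negative customers arrive at rate $\gamma^*=r(1-\lambda)$ and remove a pending job if there is one. Its arrival rate while idle is set so that it is idle with probability $1-\lambda$. We denote its queue length distribution by $\pi$, and put $\pi_{2+}=\pi_{2+}(r)=\sum_{\ell\ge2}\pi_\ell$ and $\rho=r\pi_{2+}$.

Let $B$ be a busy period of this queue. By Wald's identity, the mean number of jobs removed during $B$ is $1-(1-\lambda)E[B]<1$. Busy periods start at rate $J^*=\lambda/E[B]$, so
$$J^*=\lambda(1-\lambda)+\gamma^*\pi_{2+}.\tag{1}$$
As $E[B]>1$, this gives $\rho<\lambda^2/(1-\lambda)$.

For sharing on arrival, $\pi$ is the queue length distribution of an M/G/1 queue with arrival rate $\lambda^{L_p+1}$ while busy and with idle probability $1-\lambda$.

We call the mean field model **exact** if the following hold as $N\to\infty$:

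- the stationary queue lengths of any fixed set of servers converge in distribution to independent copies of $\pi$;
- if $E[S^2]<\infty$, the mean response time converges to $\sum_\ell\ell\pi_\ell/\lambda$.

## III. Limits of the stationary systems

An *environment* is a pair of bounded measurable rates $0\le a(t)\le\lambda$ and $\gamma(t)\ge0$. A busy period started at time $s$ begins with one job. Jobs then arrive at rate $a(t)$, and negative customers that remove a pending job arrive at rate $\gamma(t)$. The busy period ends when the server is empty. Let $P_\ell(s,t)$ be the probability that it is still running at time $t$ with $\ell$ jobs, and let $\bar B=\sum_{\ell\ge1}P_\ell$.

We construct a busy period from a mark $\omega$. The mark consists of i.i.d. sizes, used in order of service, and two unit Poisson processes, run on the clocks $\int_s^ta$ and $\int_s^t\gamma$. With $a\equiv\lambda$ and $\gamma\equiv0$, the same mark yields an M/G/1 busy period of length $B_0$, where $E[B_0]<\infty$. Its queue length $Q_0(y)$ bounds the queue length at time $s+y$ in every environment.

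In the finite system with $I$ idle servers, every busy server sees the same rates. They are $a^N=\lambda$ and $\gamma^N=rI/(N-1)$ for the rate-based strategies. For sharing on arrival they are $a^N=\lambda(1-I/(N-1))^{L_p}$ and $\gamma^N=0$. An idle server becomes busy at a rate bounded by a constant $C$ that does not depend on $N$.

Hence, starting from the empty state, queue lengths and remaining service times are tight uniformly in time. From a bounded set of states, the system empties within a fixed time with probability bounded away from zero. The system is therefore regenerative with a finite mean cycle.

We consider its stationary version. Let $f^N_\ell(t)$ be the fraction of servers with $\ell$ jobs. Little's law gives $E[f_0^N(t)]=1-\lambda$.

**Proposition 1.** *Every subsequence has a further subsequence along which $(f^N_\ell)_{\ell\ge0}$ converges in distribution, coordinatewise in $L^1_{loc}(\mathbb R)$, to a continuous stationary process $(f_\ell)_{\ell\ge0}$. With $f=f_0$ and $p=1-f_0-f_1$, we have $E[f(t)]=1-\lambda$ and*
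$$f_\ell(t)=\int_{-\infty}^tJ(s)P_\ell(s,t)\,ds\quad(\ell\ge1),\qquad 1-f(t)=\int_{-\infty}^tJ(s)\bar B(s,t)\,ds.\tag{2}$$
*For the rate-based strategies, $a=\lambda$, $\gamma=rf$ and $J=\lambda f+\gamma p$. For sharing on arrival, $a=\lambda(1-f)^{L_p}$, $\gamma=0$ and $J=\lambda-(1-f)a$.*

*Proof.* Queue lengths change at mean rate at most $4\lambda$ per server. The expected variation of $f^N_\ell$ on a bounded interval is therefore bounded in $N$, and Helly's theorem gives tightness.

Let $s_k$ be the start times of the busy periods, in increasing order, and let $\omega_k$ be their marks. Let $NJ^N(t)$ be the intensity of the $s_k$. The mark $\omega_k$ is independent of $s_k$ and of the earlier start times and marks. Take bounded continuous $\phi$ and $\psi$, with $\phi$ of compact support. The two sums
$$\sum_k\phi(s_k)\big(\psi(\omega_k)-E\psi\big)\qquad\text{and}\qquad\sum_k\phi(s_k)-N\int\phi J^N$$
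are terminal values of martingales with variance $O(N)$.

By Skorokhod's representation, we may thus assume that the following hold almost surely along a subsequence:

- $f^N_\ell\to f_\ell$ in $L^1_{loc}$, so the two clocks converge locally uniformly and $J^N\to J$ in $L^1_{loc}$;
- $N^{-1}\sum_k\delta_{(s_k,\omega_k)}\to J(s)\,ds\otimes P(d\omega)$ weakly on bounded time intervals.

Fix $t$ and $M$. For almost every $(s,\omega)$, no two events of the busy period coincide and none falls at $t$. Its queue length at $t$ is then locally constant as a function of $s$, $\omega$ and the clocks. So the fraction of servers that hold $\ell$ jobs, in a busy period started after $t-M$, converges to $\int_{t-M}^tJP_\ell\,ds$.

Older busy periods occupy an expected fraction of at most $CE[(B_0-M)^+]$. Letting $M\to\infty$ gives the first equation in (2) for almost all $t$. The bound by $Q_0$ shows that no mass escapes to $\ell=\infty$, which gives the second. The right-hand sides are continuous in $t$ by dominated convergence. ∎

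We call such a process a *stationary limit*.

**Corollary 1.** *If every stationary limit satisfies $f\equiv1-\lambda$, the mean field model is exact.*

*Proof.* The environment is then constant. For sharing on arrival, so is $J$. For the rate-based strategies, $J=\lambda(1-\lambda)+\gamma^*p$ and (2) form a renewal equation for $J$. Its kernel has mass $1-(1-\lambda)E[B]<1$, so $J\equiv J^*$ by (1).

In both cases $f_\ell\equiv\pi_\ell$, and stationarity gives $E|f^N_\ell(0)-\pi_\ell|\to0$. Asymptotic independence follows by exchangeability. Finally, a stationary queue length $Q$ satisfies
$$E[Q;Q>M]\le C\,E\int_0^{B_0}Q_0(y)1[Q_0(y)>M]\,dy.$$
If $E[S^2]<\infty$, this tends to zero as $M\to\infty$, uniformly in $N$. Little's law completes the proof. ∎

For a kernel $k$ we write $(k\phi)(t)=\int\phi(s)k(s,t)\,ds$, and for a stationary process we write $\langle\phi\rangle=E\int_0^1\phi(t)\,dt$. Suppose that $k\ge0$ and $\phi\ge0$ are shift-covariant functions of a stationary limit. Fubini's theorem and stationarity then give
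$$\langle k\phi\rangle=\Big\langle\phi(\cdot)\int k(\cdot,t)\,dt\Big\rangle.\tag{3}$$

## IV. Busy periods in a varying environment

Fix an environment. If busy periods start at rate $\phi(s)$, let $\mathcal B\phi$ be the rate at which they end. This density exists because every busy period lasts a sum of i.i.d. job sizes. Put $U=\sum_{n\ge0}\mathcal B^n$. For integrable functions that vanish on a left half-line this sum is locally integrable, and $(I-\mathcal B)U=I$.

Let $z(s,\cdot)$ be the law of the end of a busy period started at $s$ whose *first* job has density $1-G$ instead of law $G$.

Consider a stream of arrivals and a stream of negative customers. Match each negative customer with the most recent unmatched arrival. Let $t-\tau_1>t-\tau_2>\cdots$ be the arrivals that are still unmatched at time $t$, with $\tau_n=\infty$ if there are fewer than $n$. Equivalently, $\tau_n$ is the first $y$ at which the arrivals in $[t-y,t]$ outnumber the negative customers by $n$. The sequence $t-\tau_n$ is a Markov chain, and we write $E_t$ and $P_t$ when it starts from $t$.

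Let $Y_n=S_1+\dots+S_n$ be an independent sequence of sums of job sizes, and define
$$\kappa=\min\{n\ge1:\tau_n\le Y_n\},\qquad H=\tau_\kappa,\qquad q(s,t)=1[t\ge s]\,P_t(H>t-s).$$
If $\kappa=\infty$, we set $H=Y_\kappa=\infty$.

**Proposition 2.**

*(a) $(U\phi)(t)=E_t\sum_{0\le n<\kappa}\phi(t-Y_n)$.*

*(b) The law $z(s,\cdot)$ has a density, and $q(s,\cdot)=Uz(s,\cdot)$.*

*(c) Consider the FCFS queue in which a negative customer removes the last job even if it is in service. If this queue is empty at time $s$, it is empty at time $t$ with probability $q(s,t)$.*

*Proof.* Consider a server that never idles. If it completes a job and none is pending, it records a *miss* and starts a dummy job with law $G$. Its completions form a renewal process that is independent of the two streams, and successive misses are separated by busy periods.

Start this server at $s$ without pending jobs. By Lindley's formula, a completion at $t$ is a miss if and only if, on every interval $[y,t)$ with $y\ge s$, the arrivals minus the negative customers do not outnumber the completions. Read the service times backward from $t$ as $S_1,S_2,\dots$. The condition then says that $\tau_n>Y_n$ whenever $\tau_n\le t-s$. In other words, $H>t-s$.

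If the first job has law $G$, the $n$th completion is at $t=s+Y_n$, and the condition becomes $\kappa>n$. Summing over $n$ proves (a).

If the first job has density $1-G$, the completions form a stationary renewal process with rate one. Misses then have intensity $q(s,t)$. Decomposing at the first miss proves (b).

For (c), note that the jobs present are always the most recent unmatched arrivals. A matched job has therefore left by the time it is matched. No arrival that is unmatched at $t$ occurs between its arrival and that time, so it delays none of them. The unmatched jobs thus form an ordinary FCFS queue. This queue is empty at $t$ exactly when $\tau_n>Y_n$ for all $n$ with $\tau_n\le t-s$. ∎

Now let $a\equiv\lambda$, and let every removed job start a new busy period at once on a server of its own. All jobs that descend in this way from one job started at time $s$ form its *family*. Call the jobs that arrive during a service the children of the job in service. The family is then a Galton–Watson tree with mean offspring $\lambda$. If $u(s,t)$ is the mean number of its jobs in service at time $t$, we therefore have
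$$\int u(s,t)\,dt=\frac1{1-\lambda}.$$

The next identity is the key to the rate-based strategies.

**Proposition 3.** *Let $a\equiv\lambda$ and let $\gamma$ be arbitrary. For every $s$ and almost every $t$,*
$$u(s,t)=z(s,t)+\lambda\int u(s,y)z(y,t)\,dy.$$
*As operators, $(I-\lambda z)u=z$.*

*Proof.* Let $A(t)$ and $K(t)$ be the mean numbers of jobs in the family that have arrived and that have started service by time $t$. Then $dA=\delta_s+\lambda u(s,y)\,dy$ and $u(s,t)=K(t)-E[K(t-S)]$.

Draw sizes on arrival. At time $t$, assign a start time to each job that has arrived. This is its actual start time if it has started. Otherwise it is the time at which it would start if there were no further removals. Let $X(t,d)$ be the mean number of these jobs whose start time exceeds $d$, with $X(-\infty,\cdot)=0$. Then
$$X(t,d)=A(t)-K(d)\qquad\text{for }d\le t.\tag{4}$$

The size of a job is independent of its start time. The mean number of jobs whose completion time exceeds $d$ is therefore $E[X(t,d-S)]$. For $d\ge t$, it follows that
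$$F(t,d)=E[X(t,d-S)]-X(t,d)$$
is the mean number of servers whose work at time $t$ lasts beyond $d$.

Let $d\ge t$. A job cannot be removed while another job is behind it. So a job is counted in $X(t,d)$ exactly when it arrived at a server whose work lasted beyond $d$ and it is still unmatched at $t$. The second condition involves only the streams after its arrival. Hence $X(t,d)=E_t\sum_{n\ge1}F(t-\tau_n,d)$, and the Markov property gives
$$X(t,d)=E_t\big[F(t-\tau_1,d)+X(t-\tau_1,d)\big]=E_t\big[X(t-\tau_1,d-S_1)\big].$$

Start from $d=t$ and iterate this equation until step $\kappa$, where (4) applies. The remainder after $n$ steps is at most $P_t(\tau_n\le t-s)/(1-\lambda)$, which tends to zero. We obtain $A(t)-K(t)=E_t[A(t-H)-K(t-Y_\kappa)]$, that is,
$$E_t\big[K(t)-K(t-Y_\kappa)\big]=E_t\big[A(t)-A(t-H)\big].$$

By Proposition 2(a), the left-hand side is the telescoping sum $(Uu(s,\cdot))(t)$. The right-hand side equals $\int q(y,t)\,dA(y)$. By Proposition 2(b), this is $U$ applied to $\int z(y,\cdot)\,dA(y)$. Applying $I-\mathcal B$ completes the proof. ∎

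## V. Rate-based stealing and sharing

Describe a busy server by $x=(w,R)$, its number of pending jobs and its remaining service time. Let $\mu$ be the law of the fixed point restricted to the busy states, so that $\mu$ has mass $\lambda$.

For fixed $t$, let $h(s,x)$ be the mean number of jobs in service at time $t$ that descend from a server in state $x$ at time $s$. Let $T$ be the first time at which this server has no pending jobs. For $w>0$ we have
$$h(s,(w,R))-h(s,(w-1,R))=E[u(T,t)].\tag{5}$$

To see this, note that the order of the pending jobs does not affect the queue lengths. Give one of them the lowest priority for both service and removal. It has no effect on the others, and it starts at time $T$. Whether it starts on its own server or on a new one, it begins an independent family.

Let $T_s$ be the time $T$ when the state at time $s$ is drawn from $\mu(\cdot\mid w>0)$. Define
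$$\tilde u(s,t)=E[u(T_s,t)],\qquad\tilde z(s,t)=E[z(T_s,t)].$$
Both $z(s,\cdot)$ and $\tilde z(s,\cdot)$ are probability densities.

**Proposition 4.** *For every stationary limit of the rate-based strategies, $\phi=f-(1-\lambda)$ satisfies*
$$\phi=-\rho\,(z-\tilde z)\phi\tag{6}$$
*almost everywhere, with the kernels taken in the environment $\gamma=rf$.*

*Proof.* Substitute (2) repeatedly in $J=\lambda f+\gamma p$. This sorts the busy periods by generation within families, and these families start at rate $\lambda f$. The contribution left after $n$ generations tends to zero in mean, by (3) and because families have finite mean total work. Hence
$$1-f=\lambda\,uf.\tag{7}$$

Next we express the fixed point in the same environment. The effect of one removal on the mean population is given by the bounded operator
$$(\mathcal Sh)(w,R)=1[w>0]\big(h(w-1,R)+h(\text{new})-h(w,R)\big),$$
where "new" is a server that has just started a single job. By (5),
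$$\mu\mathcal Sh(s,\cdot)=\pi_{2+}\big(u(s,t)-\tilde u(s,t)\big).$$

By (1), $\mu$ is invariant when the removal rate is $\gamma^*$ and families start at rate $\lambda(1-\lambda)$. Changing the removal rate to $\gamma(s)$ adds $r\phi(s)\mathcal S$ to the generator. Variation of constants gives
$$\lambda=\mu h(t-y,\cdot)+\int_{t-y}^t\Big[\lambda(1-\lambda)u(s,t)-\rho\,\phi(s)\big(u(s,t)-\tilde u(s,t)\big)\Big]ds.$$

Let $g(y)$ be the $\mu$-integral of the probability that an M/G/1 busy period from state $x$ lasts longer than $y$. Then $g(y)\to0$. A busy server starts new families at rate at most $r$, so
$$E[\mu h(t-y,\cdot)]\le g(y)+r\int_0^yg(y-y')\,E[u(t-y',t)]\,dy'.$$
This tends to zero, since $\int_0^\infty E[u(t-y',t)]\,dy'=1/(1-\lambda)$. Therefore
$$\lambda=\lambda(1-\lambda)\,u1-\rho(u-\tilde u)\phi.$$

Subtracting this from (7) gives $-\phi=\lambda u\phi+\rho(u-\tilde u)\phi$. Now apply $I-\lambda z$. By Proposition 3 it maps $u$ to $z$ and $\tilde u$ to $\tilde z$, so
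$$-\phi+\lambda z\phi=\lambda z\phi+\rho(z-\tilde z)\phi,$$
which is (6). ∎

**Theorem 1.** *The mean field model of rate-based stealing and sharing is exact in each of the following cases:*

*(a) $G$ is arbitrary and $r\pi_{2+}(r)<1/2$;*

*(b) $G$ has a decreasing hazard rate, and $\lambda<1$ and $r$ are arbitrary.*

*Proof.* By Corollary 1, it suffices to show that $f\equiv1-\lambda$.

(a) Equations (6) and (3) give $\langle|\phi|\rangle\le2\rho\langle|\phi|\rangle$. Hence $\phi\equiv0$.

(b) We order states by queue length and attained service, as in [6] and, in phase-type form, [3]. Fix a path of the stationary limit. Equation (2) gives the distribution of a single server with removal rate $rf(t)$ that leaves the idle state at rate $\lambda+rp(t)$. Indeed, if this server is started from (2) at any time, its idle probability solves the same linear Volterra equation as $f$.

Put $f_-=\inf_tf(t)$ and $p_+=\sup_tp(t)$. Consider a second, stationary server with the constant rates $rf_-$ and $\lambda+rp_+$. Let $\bar f$ and $\bar p$ be its probabilities of being idle and of having pending jobs.

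Order the states componentwise, with the idle state smallest. When both servers are busy, couple the arrivals. Let every removal attempt and every completion at the second server also occur at the first. This is possible because the first server has the larger removal rate and the larger hazard rate. When both are idle, let every start at the first also occur at the second.

This coupling preserves the order, which holds as soon as the first server is idle. Starting in the remote past, we get $\bar f\le f_-$ and $p_+\le\bar p$. Flow balance at the second server now gives
$$1-\bar f=\lambda+rp_+\bar f-rf_-\bar p\le\lambda.$$
So $f(t)\ge1-\lambda$ for all $t$. As $E[f(t)]=1-\lambda$, equality holds. ∎

Since $\rho<\lambda^2/(1-\lambda)$, case (a) includes every $r$ when $\lambda\le1/2$. For sharing, $\rho$ is the overall probe rate at the fixed point. Case (a) therefore includes every load when this rate is below $1/2$.

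## VI. Local stability

Let $G$ be phase-type. Let $g(t)$ be the row vector of the fractions of servers with $\ell\ge1$ jobs and service phase $j$. The ODEs of [2] can be written as
$$\frac{dg}{dt}=g\mathcal D+rf\,g\mathcal S+\lambda f\iota,\qquad f=1-g\mathbf 1.\tag{8}$$
Here $\mathcal D$ is the rate matrix of an M/PH/1 queue that is killed when it empties, $\iota$ is the law of a new server, and $\mathcal S$ is as in Section V. The fixed point is $\mu$, now expressed in phases [2, Theorem 1].

**Theorem 2.** *For every phase-type distribution, every $\lambda<1$ and every $r>0$, there is a $\vartheta>1$ such that $\mu$ is a locally exponentially stable fixed point of (8) in the norm $\sum_{\ell,j}\vartheta^\ell|g_{\ell,j}|$.*

*Proof.* Put $\mathcal G=\mathcal D+\gamma^*\mathcal S$. For small $\eta>0$, let $\vartheta=E[e^{\eta S}]$, and let $m_j$ be the corresponding moment of the remaining service time in phase $j$. Define $V(\ell,j)=m_j\vartheta^{\ell-1}-1$, which is comparable to $\vartheta^\ell$. We have
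$$\mathcal DV=-\big(\eta-\lambda(\vartheta-1)\big)(V+1),\qquad\mathcal SV=1[\ell\ge2](\vartheta-1)(1-m_j\vartheta^{\ell-2})\le0.$$
Since $\vartheta-1=\eta+O(\eta^2)$, we get $\mathcal GV\le-\epsilon V$ for some $\epsilon>0$. The positive semigroup $e^{t\mathcal G}$ therefore decays exponentially in the stated norm. In particular, $\mu=\lambda(1-\lambda)\iota(-\mathcal G)^{-1}$ has finite norm.

The right-hand side of (8) is a continuous quadratic map on this Banach space. By the principle of linearized stability [12], it suffices to show that its derivative at $\mu$ has no spectrum in $\operatorname{Re}\theta\ge0$. This derivative is the rank-one perturbation $\mathcal G-\mathbf 1(\lambda\iota+r\mu\mathcal S)$. So we must show that
$$\Delta(\theta)=1+(\lambda\iota+r\mu\mathcal S)(\theta-\mathcal G)^{-1}\mathbf 1\ne0.$$

In the constant environment $\gamma^*$ all kernels are convolutions. We denote their Laplace transforms by hats, and we write $\hat T$ for the transform of $T_s-s$. By (5) and Proposition 3,
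$$\Delta=1+\lambda\hat u+\rho\hat u(1-\hat T)=\frac{1+\rho\hat z(1-\hat T)}{1-\lambda\hat z}.$$
By Proposition 2(b), $\hat z=(1-\hat B)\hat q$ for $\operatorname{Re}\theta>0$.

Let $\operatorname{Re}\theta>0$ and $\operatorname{Im}\theta\ge0$. The transform of a nonnegative nonincreasing function then has a nonpositive imaginary part. We use four facts.

- $\operatorname{Im}\hat q\le0$, because $P(H>y)$ is nonincreasing in $y$.
- $\operatorname{Re}\hat q\ge0$. By Proposition 2(c), $1/\hat q=\theta+\lambda(1-\hat B_1)$, where $B_1$ is a busy period of the queue described there.
- $\operatorname{Re}(1-\hat T)\ge0$, because $|\hat T|\le1$.
- $\operatorname{Im}(1-\hat T)\ge0$. Indeed, $\pi_{2+}P(T_0>y)$ is the probability that the stationary fixed point queue has pending jobs throughout $[0,y]$. By stationarity this is convex in $y$, so $T_0$ has a nonincreasing density.

Together these show that
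$$w(\theta)=\frac{\hat z(1-\hat T)}{1-\hat B}=\hat q\,(1-\hat T)$$
has a nonnegative real part. By conjugation and continuity, this holds for all $\theta\ne0$ with $\operatorname{Re}\theta\ge0$. Here we use that $B$ has a density, so that $|\hat B(\theta)|<1$ for such $\theta$.

At a zero of $\Delta$ we would have $w=-1/(\rho(1-\hat B))$, which has a negative real part. Finally, $\Delta(0)=1/(1-\lambda)\neq0$. ∎

## VII. Sharing on arrival

For this strategy, the rate at which busy periods start depends on the idle fraction only. This allows us to remove all restrictions.

**Theorem 3.** *For sharing on arrival, the mean field model is exact for every $G$, every $\lambda<1$ and every $L_p\ge1$. If $E[S^2]<\infty$, the mean response time converges to*
$$1+\frac{\lambda^{L_p+1}E[S^2]}{2(1-\lambda^{L_p+1})}.$$

*Proof.* Take a stationary limit. Write $a=\nu(f)$ and $J=\chi(f)$, where
$$\nu(x)=\lambda(1-x)^{L_p},\qquad\chi(x)=\lambda-(1-x)\nu(x).$$
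The function $\nu$ is decreasing, and $0<\chi(x)\le Cx$ for $x>0$ if $C\ge\lambda(L_p+1)$. By (2), $f$ is absolutely continuous with
$$f'=\mathcal BJ-J.\tag{9}$$

*Step 1: $f$ is bounded away from zero.* From (9) we get $f'\ge-Cf$, so $f(s)\le e^{C(t-s)}f(t)$ for $s\le t$. Then (2) gives
$$1-f(t)\le CMe^{CM}f(t)+\lambda E[(B_0-M)^+].$$
Choosing $M$ so that the last term is at most $1/2$ yields a positive deterministic lower bound on $f$.

*Step 2: an auxiliary queue.* Let $v(t)=\lim_{s\to-\infty}q(s,t)$. By Proposition 2(c) with $\gamma=0$, this is the idle probability of an ordinary queue with arrival rate $a(t)$ at all times. In particular, $v\ge1-\lambda$. Decomposing at the start of the current busy period gives $1-v(t)=\int^ta(s)v(s)\bar B(s,t)\,ds$, so
$$v'=\mathcal B(av)-av.\tag{10}$$

Proposition 2(b) gives $q(s,\cdot)=z(s,\cdot)+\mathcal Bq(s,\cdot)$. As $s\to-\infty$, the mass of $z(s,\cdot)$ on any bounded interval tends to zero, by comparison with the M/G/1 queue. Dominated convergence yields
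$$\mathcal Bv=v.\tag{11}$$

*Step 3: two inequalities.* Let $e$ denote the end of a busy period started at $s$, and define
$$[\![\,k(s,e)\,]\!]=E\int_0^1v(s)\,k(s,e)\,ds.$$
As in (3), $[\![\phi(s)\psi(e)]\!]=\langle\psi\,\mathcal B(v\phi)\rangle$ for bounded stationary $\phi$ and $\psi$. By (11), $[\![\psi(e)]\!]=[\![\psi(s)]\!]$.

Put $j=J/v$ and $\Psi(x)=\int_1^xdy/\chi(y)$. By Step 1, $\log j$ and $\Psi(f)$ are bounded. Equation (9) gives
$$\langle v\,\Psi(f)'\rangle=\Big\langle\frac{\mathcal B(vj)}{j}-v\Big\rangle=\Big[\!\Big[\frac{j(s)}{j(e)}-1\Big]\!\Big]\ge[\![\log j(s)-\log j(e)]\!]=0.\tag{12}$$
Equality holds only if $j(s)=j(e)$ almost everywhere.

Let $\Phi$ be a primitive of $\nu/\chi$. Since $\nu$ is decreasing, $\nu(x)(\Psi(y)-\Psi(x))\ge\Phi(y)-\Phi(x)$ for all $x,y\in(0,1]$. Equation (10) therefore gives
$$\langle v'\,\Psi(f)\rangle=\big[\!\big[\nu(f(s))\big(\Psi(f(e))-\Psi(f(s))\big)\big]\!\big]\ge[\![\Phi(f(e))-\Phi(f(s))]\!]=0.\tag{13}$$

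*Step 4: conclusion.* The left-hand sides of (12) and (13) add up to the mean derivative of the bounded stationary process $v\Psi(f)$. This mean is zero, so equality holds in (12).

Hence $\mathcal BJ=\mathcal B(vj)=j\,\mathcal Bv=J$, and $f$ is constant in time by (9). Busy periods then have mean $1/(1-a)$, and (2) reads
$$(1-f)(1-a)=\lambda-(1-f)a.$$
This gives $f=1-\lambda$. Corollary 1 and the Pollaczek–Khinchin formula complete the proof. ∎

## VIII. Stealing versus sharing

We return to the rate-based strategies, with phase-type job sizes. By [2, Propositions 2 and 3], $\pi_{2+}(r)$ and the mean queue length at the fixed point decrease in $r$, while $r\pi_{2+}(r)$ increases to $\lambda^2/(1-\lambda)$.

Fix $\delta=r_{overall}\in(0,\lambda^2/(1-\lambda))$. Stealing uses the rate $r_{steal}=\delta/(1-\lambda)$. Sharing uses the solution $r_{share}$ of $r\pi_{2+}(r)=\delta$.

**Theorem 4.** *Let $G$ be phase-type and suppose that one of the following holds:*

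*(a) $G$ has a decreasing hazard rate;*

*(b) $\delta<1/2$ and $\delta\,\pi_{2+}(r_{steal})<(1-\lambda)/2$;*

*(c) $\delta\le1/10$.*

*Then both overall probe rates converge to $\delta$. If the mean field model gives one strategy a strictly lower mean response time, that strategy also has the lower mean response time for all sufficiently large $N$.*

*Proof.* The overall probe rate of stealing equals $\delta$ for every $N$. In all three cases Theorem 1 applies to sharing, so its overall probe rate tends to $\delta$. In cases (a) and (b), Theorem 1 also applies to stealing, which proves the claim.

It remains to treat $\delta\le1/10$ with $\delta\pi_{2+}(r_{steal})\ge(1-\lambda)/2$. Then $1-\lambda\le2\delta\lambda$, so $\lambda\ge5/6$. Also $r_{share}<r_{steal}$, so the mean field model does not favor sharing. Moreover,
$$\gamma_{sh}:=(1-\lambda)r_{share}=\frac{(1-\lambda)\delta}{\pi_{2+}(r_{share})}\le2\delta^2.$$
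We show that stealing is strictly better for large $N$.

Let $W$ and $R$ be the number of pending jobs and the remaining service time at a given server. Their second moments are bounded in $N$, and $E[R]=\lambda E[S^2]/2$. A transfer of a job of size $S$ from a server with workload $V$ changes the sum of the squared workloads by $-2S(V-S)$. Setting the mean drift of this sum to zero gives
$$(1-\lambda)E[W]+E\big[\gamma^N(R+W-1);\,W>0\big]=c,\qquad c=\lambda^2E[S^2]/2.\tag{14}$$

For sharing, $\gamma^N\to\gamma_{sh}$ in probability. Bounding the second term of (14) by $E[\gamma^N(R+W)]$ gives
$$\lim_NE[W]\ge\frac{c\,(1-\gamma_{sh}/\lambda)}{1-\lambda+\gamma_{sh}}.\tag{15}$$

For stealing, let $x^N(t)$ be the number of pending jobs divided by $N$. A job that starts at time $y$ is still in service at $t$ with probability $1-G(t-y)$, independently of the past. The number of starts in an interval equals the number of arrivals minus the increase in pending jobs. Hence
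$$f_0^N(t)=1-\lambda+x^N(t)-\int x^N(t-y)\,dG(y)+\epsilon^N(t).$$
Here $\epsilon^N$ is the sum of two martingale terms, one for the sizes and one for the arrivals, each with variance at most $\lambda/N$.

By stationarity and the Cauchy–Schwarz inequality, $\operatorname{Cov}(f^N_0,x^N)\ge-O(N^{-1/2})$. Thus $E[\gamma^NW]\ge\delta E[W]-o(1)$. Bounding the second term of (14) from below by $E[\gamma^NW]-E[\gamma^N]$ gives
$$\limsup_NE[W]\le\frac{c+\delta}{1-\lambda+\delta}.\tag{16}$$

As $c\ge\lambda^2/2\geq 25/72$, the ratio of the bound in (16) to the bound in (15) is at most
$$\frac{1+\delta/c}{1-2\delta^2/\lambda}\cdot\frac{1-\lambda+2\delta^2}{1-\lambda+\delta}\le\frac{1.288}{0.976}\cdot\frac{2(1+\delta)}3<1.$$
Little's law completes the proof. ∎

For $\delta<1/2$, case (b) contains the entire region in which [2] predicts that sharing is best. It also contains the boundary $\pi_{2+}(r_{steal})=1-\lambda$ of that region. Case (a) contains the hyperexponential examples in [2], in which stealing wins at loads just above $1/2$.

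## IX. Conclusions and future work

We proved that the mean field model of sharing on arrival is exact for all job size distributions with a finite mean and all loads below one. For rate-based stealing and sharing, we proved exactness for all such distributions when $r\pi_{2+}(r)<1/2$, and for all parameters when the hazard rate is decreasing. For phase-type job sizes and overall probe rates up to $1/10$, the ranking predicted by the model holds in large finite systems.

The main open problem is to remove the condition $r\pi_{2+}(r)<1/2$. Equation (6) holds without it, and Theorem 2 shows that for phase-type job sizes a counterexample cannot arise from a loss of local stability. The argument of Section VII does not carry over directly, because the rate at which busy periods start also depends on the fraction of servers with pending jobs.

## References

[1] W. Minnebo and B. Van Houdt. A fair comparison of pull and push strategies in large distributed networks. *IEEE/ACM Transactions on Networking*, 22, 2014.

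[2] B. Van Houdt. Randomized work stealing versus sharing in large-scale systems with non-exponential job sizes. arXiv:1810.13186, 2018.

[3] B. Van Houdt. Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239, 2018.

[4] D. L. Eager, E. D. Lazowska and J. Zahorjan. A comparison of receiver-initiated and sender-initiated adaptive load sharing. *Performance Evaluation*, 6, 1986.

[5] K. Gardner, J. Abdul Jaleel, A. Wickeham and S. Doroudi. Scalable load balancing in the presence of heterogeneous servers. arXiv:2006.13987, 2020.

[6] M. Bramson, Y. Lu and B. Prabhakar. Asymptotic independence of queues under randomized load balancing. *Queueing Systems*, 71:247–292, 2012.

[7] S. Foss and A. Stolyar. Large-scale Join-Idle-Queue system with general service times. arXiv:1605.05968, 2016.

[8] S. Shneer and A. Stolyar. Large-scale parallel server system with multi-component jobs. arXiv:2006.11256, 2020.

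[9] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[10] A. Rybko and S. Shlosman. Poisson hypothesis for information networks I. *Moscow Mathematical Journal*, 5, 2005.

[11] R. Atar, W. Kang, H. Kaspi and K. Ramanan. Long-time limit of nonlinearly coupled measure-valued equations that model many-server queues with reneging. *SIAM Journal on Mathematical Analysis*, 55, 2023.

[12] Ju. L. Daleckii and M. G. Krein. *Stability of Solutions of Differential Equations in Banach Space*. American Mathematical Society, 1974.
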